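# The Critical Weight of the Active Set Method in Gaussian 1-Bit Compressive Sensing with the Minimax Concave Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract:** A recent decoder for 1-bit compressive sensing combines the minimax concave penalty (MCP) with a Newton iteration whose active set mixes the primal and dual variables through a weight $w$. We ask whether a fixed point of this iteration can contain a false index. Let the $n\times p$ measurement matrix be standard Gaussian, with $\log p=o(n)$, $n\le p$ and sparsity $o(n)$. For $w<1/2$, we prove that, with high probability, every fixed point has either no false index or at least $(\kappa_*-o(1))n/\log p$ of them. This holds at all regularization levels simultaneously and needs no minimum signal strength. The constant $\kappa_*$ is explicit, and it is attained for strong signals when $\log n=o(\log p)$. The usual cap of $n/\log p$ nonzero entries then gives a critical weight below which no fixed point has a false index. This weight is about $0.293$ for all concavity parameters up to $3.41$. Below it, for signals above a multiple of $\sqrt{\log p/n}$, the last fixed point on the continuation path is the oracle estimator.

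**Keywords:** 1-bit compressive sensing; minimax concave penalty; weighted active set; false selection

**MSC:** 62J07; 65K10; 94A12

## 1. Introduction

In 1-bit compressive sensing, a sparse signal is recovered from the signs of linear measurements [1]. The sparsity, the noise level and the rate of sign flips are seldom known. A practical decoder therefore computes a whole path of candidates and must decide from the data which ones to trust.

Huang et al. [2] decoded by $\ell_1$-regularized least squares. They followed the path until the support size exceeded $n/\log p$ and selected a candidate by voting. Ref. [3] developed the primal dual active set method for nonconvex penalties, including MCP [4], and Fan et al. [5] used a weighted variant for $\ell_q$ decoding. Jia and Zhu [6] studied MCP. Their error bounds concern the global minimizer, while their algorithm replaces the active set $\{i:|x_i+d_i|>\lambda\}$, where $d$ is the dual variable, by
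$$\{i:|wx_i+(1-w)d_i|>\lambda\},\qquad 0<w<1.$$
The weight changes the fixed points, and its effect is not analyzed there. We ask: *for which weights does convergence alone certify that every selected index is correct?*

Existing selection theory does not answer this question. The guarantees of Zhang and Zhang [7] and of Loh and Wainwright [8] take $\lambda$ above the noise level, whereas a continuation path can run below it. Beck and Eldar [9] showed that longer hard thresholding steps define more restrictive notions of stationarity, and $(1-w)/w$ acts as such a step length. Thresholds for the existence of stable local optima have been studied in random graphs and spin glasses [10]. We know of no corresponding threshold for false selection. We determine it for standard Gaussian matrices with $\log p\ll n\le p$ and sparsity $o(n)$. The guarantee covers all levels $\lambda>0$, and it is sharp for strong signals when $p$ exceeds a large power of $n$.

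Section 2 gives the notation and describes the fixed points. Section 3 proves the bound on false indices, shows its sharpness and derives a data-driven decoder. Section 4 evaluates the constants and gives a consequence for the unweighted MCP model. Section 5 concludes.

## 2. Preliminaries

The measurements are
$$y=\mathbf c\odot\operatorname{sign}(Ax^*+\mathbf b).\tag{1}$$
Here $x^*\in\mathbb R^p$ is a deterministic unit vector with support $S$ of size $k$, and $\mathbf b\sim\mathcal N(0,\epsilon^2I_n)$. The entries of $\mathbf c$ are independent signs, equal to $1$ with probability $\eta$. The objects $A,\mathbf b,\mathbf c$ are independent. Put $\alpha=(2\eta-1)\sqrt{2/(\pi(1+\epsilon^2))}$ and $x^*_{\min}=\min_{i\in S}|x_i^*|$. The following assumption is in force throughout.

**Assumption 1.** *The entries of $A$ are independent $\mathcal N(0,1)$ variables. The parameters $\epsilon,\eta$, the weight $w\in(0,1)$ and the concavity parameter $\xi>1$ are fixed. Moreover, $p\to\infty$, $\log p=o(n)$, $k=o(n)$ and $n\le p$.*

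We write w.h.p. for "with probability tending to one". Constants $C$ depend only on fixed parameters, $\|\cdot\|$ is the Euclidean or operator norm, and $P_V$ is the projection onto $V$. Set
$$B=A/\sqrt n,\qquad r(x)=(y-Ax)/\sqrt n,\qquad d(x)=B^tr(x),\qquad z(x)=x+d(x).$$
An index is *false* for $x$ if it lies in $\operatorname{supp}(x)\setminus S$. The *oracle estimator* $\bar x$ is the least-squares fit on $S$, and $\bar r,\bar d,\bar z$ are its associated vectors.

The Newton step of [6] at level $\lambda>0$ computes
$$\mathcal U=\{i:|wx_i+(1-w)d_i|>\lambda\},\qquad 
v_i=\begin{cases}\lambda\operatorname{sign}(z_i)-x_i/\xi,&\lambda\le|z_i|\le\lambda\xi,\\0,&\text{otherwise,}\end{cases}$$
and then solves
$$x^+_{\overline{\mathcal U}}=0,\qquad d(x^+)_{\mathcal U}=v_{\mathcal U}.\tag{2}$$

**Definition 1.** *A vector $x$ is a fixed point at level $\lambda$ if $x^+=x$ solves (2).*

Put $\tau=(1-w)/w$, $a=\lambda/(1-w)$ and $D(\chi)=(1-w-\chi/\xi)_+$. The convex function $\chi/\tau+D(\chi)$ on $[0,\infty)$ exceeds $1$ exactly when $\chi>\chi_0$, where
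$$\chi_0=\tau\quad\text{if }w\xi\le1,\qquad \chi_0=\frac{(1-w)\xi}{\xi-\tau}\quad\text{if }w\xi>1.\tag{3}$$

**Lemma 1.** *A vector $x$ is a fixed point at level $\lambda$ if and only if each index satisfies one of the following:*

*(a) $x_i=0$ and $|d_i|\le a$;*

*(b) $|x_i|>a\chi_0$ and $d_i=\operatorname{sign}(x_i)\,aD(|x_i|/a)$.*

**Proof.** Condition (a) says that $i\notin\mathcal U$ and $x_i=0$. Now let $i\in\mathcal U$ and $d_i=v_i$.

If $\lambda\le|z_i|\le\lambda\xi$, then $|z_i|=\lambda+(1-1/\xi)\operatorname{sign}(z_i)x_i$, so $0\le\operatorname{sign}(z_i)x_i\le\lambda\xi$. Here $x_i\ne0$ because $(1-w)\lambda<\lambda$. Otherwise $d_i=0$ and $|z_i|=|x_i|>\lambda$, which forces $|x_i|>\lambda\xi$.

In both cases $d_i=\operatorname{sign}(x_i)(\lambda-|x_i|/\xi)_+$. Conversely, this identity implies $v_i=d_i$, and under it $i\in\mathcal U$ is equivalent to $|x_i|>a\chi_0$. □

**Definition 2.** *For $s>0$, let $\psi(s)=s-1-\log s$ and*
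$$h(s)=\inf_{\chi>\chi_0}\{D(\chi)+s\chi\},\qquad 
\kappa_*(w,\xi)=\inf_{0<s<1/\tau}\frac{\psi(s)}{1-h(s)^2}.\tag{4}$$

The function $h$ is concave and strictly increasing, with $h(1/\tau)=1$. Explicitly,
$$h(s)=\tau s\quad\text{if }w\xi\le1,\qquad h(s)=\min\{(1-w)\xi s,\ 1-\chi_0(1/\tau-s)\}\quad\text{if }w\xi>1.\tag{5}$$
For $w<1/2$ we have $\kappa_*\ge\psi(1/\tau)>0$. For $w\ge1/2$, letting $s\uparrow1$ gives $\kappa_*=0$.

Let $N_j(u)$ be the Euclidean norm of the $j$ entries of $u$ largest in absolute value. Let $\omega(\mathcal E)=\mathbb E\sup_{\mathbf e\in\mathcal E}\langle g,\mathbf e\rangle$, with $g$ standard Gaussian, be the Gaussian width.

**Lemma 2 ([11,12]).** *Let $G$ be an $n_1\times n_2$ standard Gaussian matrix and $t>0$. Each of the following holds with probability at least $1-2e^{-t^2/2}$.*

*(a) $\big|\|Gu\|-\sqrt{n_1}\big|\le\sqrt{n_2}+t$ for all unit vectors $u$.*

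*(b) For a given compact set $\mathcal E$ of unit vectors, $|N_j(G^t\mathbf e)-\mu_j|\le\omega(\mathcal E)+t$ for all $\mathbf e\in\mathcal E$. Here $\mu_j=\mathbb EN_j(g)$ with $g\sim\mathcal N(0,I_{n_2})$.*

Uniformly as $n_2/j\to\infty$,
$$\mu_j=(1+o(1))\sqrt{2j\log(n_2/j)}.\tag{6}$$
The upper bound is a union bound over supports. For the lower bound, fix a small $\theta>0$. The number of entries above $\sqrt{(2-\theta)\log(n_2/j)}$ is binomial, and its mean divided by $j$ tends to infinity.

**Lemma 3.** *W.h.p., $\|B_S^tB_S-I\|=o(1)$, $1/2\le\|\bar r\|\le1$ and $\|\bar x-\alpha x^*\|_\infty\le C\sqrt{\log p/n}$.*

**Proof.** The first claim follows from Lemma 2(a). Let $g=Ax^*$ and $\Delta=y-\alpha g$. The pairs $(g_i,\Delta_i)$ are independent and centered, with $\mathbb Eg_i\Delta_i=0$ [2, Lemma 2.1]. Hence $\mathbb E\Delta_i^2=1-\alpha^2>1/3$. The matrix $A'=A_S-g(x_S^*)^t$ is independent of $(g,y)$.

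Write $\bar x=\bar\alpha x^*+x'$ with $x'\perp x^*$, and let $P$ project onto the orthogonal complement of the range of $A'$. Then $\bar\alpha-\alpha=g^tP\Delta/\|Pg\|^2$. The numerator has second moment $O(n)$ and the denominator is $(1+o(1))n$. Thus $|\bar\alpha-\alpha|\le\sqrt{\log p/n}$ w.h.p.

The vector $x'$ is the least-squares coefficient of $y-\bar\alpha g$ on $A'$. This response lies in a plane independent of $A'$, so Lemma 2(a) gives $\|x'\|\le C(\sqrt k+\sqrt{\log p})/\sqrt n$. The law of $x'$ is invariant under orthogonal maps of $\mathbb R^S$ that fix $x^*$. Hence $\|x'\|_\infty\le\|x'\|\min\{1,C\sqrt{\log p/k}\}$ w.h.p., which proves the last claim. Finally, $\|\bar x-\alpha x^*\|=o(1)$ gives $\|\bar r\|^2\to1-\alpha^2$, and $\|\bar r\|\le\|r(0)\|=1$. □

## 3. The Weighted Active Set Method with MCP

We condition on $(y,A_S)$ satisfying Lemma 3. The columns outside $S$ remain independent standard Gaussian vectors. Let $V$ be the span of $y$ and the columns of $A_S$, and put $n_1=\dim V^\perp=n-k-1$.

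### 3.1. The Number of False Indices

For a nonempty set $F\subseteq\bar S$ of size $m$, write
$$\ell=\log(p/m),\qquad \Gamma=\|P_VB_F\|,\qquad W=B_F^tP_{V^\perp}B_F.$$
For a unit vector $u\in\mathbb R^F$, put $s=\sqrt{u^tWu}$ and
$$R_F(u)=\Gamma^2+\psi(s^2)+\|Wu-s^2u\|^2/s^2.$$
The next inequality ties the primal and dual variables to this quantity.

**Lemma 4.** *Let $F$ be the set of false indices of $x$, and let $u=x_F/\|x_F\|$. If $s>0$, then $r\neq0$ and*
$$\frac{\|d_F+sx_F\|^2}{\|r\|^2}+2\psi(s)\le R_F(u).$$

**Proof.** The vector $P_{V^\perp}r=-P_{V^\perp}B_Fx_F$ has norm $s\|x_F\|>0$. Therefore
$$d_F+sx_F=B_F^tP_Vr-\|P_{V^\perp}r\|\,(Wu/s-u).$$
By the Cauchy–Schwarz inequality, its squared norm is at most $\|r\|^2(\Gamma^2+\|Wu/s-u\|^2)$. It remains to use
$$\|Wu/s-u\|^2=(s-1)^2+\|Wu-s^2u\|^2/s^2,\qquad (s-1)^2+2\psi(s)=\psi(s^2).\qquad□$$

**Lemma 5.** *Fix $\kappa>0$ and $\theta\in(0,1)$. There is $K\ge1$ such that, w.h.p., the following hold for all $F\subseteq\bar S$ with $1\le m\le\kappa n/\log p$ and $m\ell\ge Kk$.*

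*(a) Every unit vector $u\in\mathbb R^F$ has $s>0$ and $R_F(u)\le2(1+\theta)m\ell/n$.*

*(b) Every $r\in V+\operatorname{range}(B_F)$ satisfies $\max_{j\notin S\cup F}|B_j^tr|\ge(1-\theta)\|r\|\sqrt{2\ell/n}$.*

**Proof.** In this range $\ell\to\infty$ uniformly and $m\ell\le\kappa n$. There are at most $e^{m(\ell+1)}$ sets of size $m$.

(a) For fixed $F$ and $u$, the three variables
$$\Gamma,\qquad ns^2\sim\chi^2_{n_1},\qquad n\|Wu-s^2u\|^2/s^2\sim\chi^2_{m-1}$$
are independent. Lemma 2(a) gives $\sqrt n\,\Gamma\le\sqrt{k+1}+\sqrt m+t$ outside probability $2e^{-t^2/2}$. For $q=ns^2/n_1$, the Chernoff bound gives $\mathbb P(n_1\psi(q)/2>t)\le2e^{-t}$. Also $\psi(s^2)\le\psi(q)+\log(n/n_1)$. Since $n_1/n\to1$, for each fixed $\vartheta\in(0,1)$ we obtain
$$\mathbb E\exp(\vartheta nR_F(u)/2)\le C^{k+m}.$$

Choose $\vartheta$ with $\vartheta(1+\theta/2)=1+\theta/4$. For each $F$, take an $\iota$-net of the unit sphere with at most $(3/\iota)^m$ points, where $\iota>0$ is fixed. For a given $m$, the probability that some $F$ and some net point have $R_F(u)>2(1+\theta/2)m\ell/n$ is at most
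$$C^{k+m}(3e/\iota)^me^{-\theta m\ell/4}\le e^{-\theta m\ell/8},$$
provided $K$ and $p$ are large. These bounds sum over $m$ to $o(1)$.

On the net, $\psi(s^2)\le3\kappa$, so $s^2\ge2c_1$ for some $c_1=c_1(\kappa)>0$. Put $E=W-I$. Lemma 2(a) with $t=2\sqrt{m\ell}$ gives $\|E\|\le C\sqrt{m\ell/n}\le C$ for all $F$, w.h.p. For small $\iota$ it follows that $s^2\ge c_1$ on the whole sphere. Now
$$s^2=1+u^tEu,\qquad Wu-s^2u=Eu-(u^tEu)u,\qquad |\psi'(s^2)|\le\|E\|/c_1.$$
Thus $R_F$ is Lipschitz on the sphere with constant $C\|E\|^2\le Cm\ell/n$, where $C$ does not depend on $\iota$. Taking $\iota$ small proves (a).

(b) Condition also on $A_F$, and apply Lemma 2(b) to the remaining $(1-o(1))p$ columns. Let $\mathcal E$ be the unit sphere of $V+\operatorname{range}(B_F)$, whose width is at most $\sqrt{k+1+m}\le2\sqrt{m\ell}$. Take $t=2\sqrt{m\ell}$ and $j=Mm$, with $M$ a large fixed integer. The failure probabilities sum over all $F$ to $o(1)$. By (6), every $\mathbf e\in\mathcal E$ satisfies
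$$\max_{i\notin S\cup F}|\sqrt nB_i^t\mathbf e|\ge\frac{\mu_{Mm}-4\sqrt{m\ell}}{\sqrt{Mm}}=\big(\sqrt2-4/\sqrt M-o(1)\big)\sqrt\ell.\qquad□$$

**Theorem 1.** *Let Assumption 1 hold, with $w<1/2$, and let $0<\kappa<\kappa_*(w,\xi)$. W.h.p., every fixed point at every level $\lambda>0$ has either no false index or more than $\kappa n/\log p$ false indices.*

**Proof.** The continuous function $h(s)^2+\psi(s)/\kappa$ diverges at $0$ and $\infty$. It exceeds $1$ for $s<1/\tau$ by (4), at $s=1/\tau$ because $\tau\ne1$, and for $s>1/\tau$ because $h(s)>1$. Hence we can fix $\theta\in(0,1)$ with
$$(1-\theta)^2h(s)^2+\psi(s)/\kappa>1+\theta\qquad\text{for all }s>0.\tag{7}$$
Take $K$ from Lemma 5. Suppose that a fixed point $x$ at level $\lambda$ has a false set $F$ of size $1\le m\le\kappa n/\log p$.

*Case 1: $m\ell\ge Kk$.* Lemmas 1 and 5(b) give $a\ge(1-\theta)\|r\|\sqrt{2\ell/n}$. Lemma 1 also gives $|d_i+sx_i|\ge ah(s)$ for $i\in F$. By Lemmas 4 and 5(a),
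$$(1-\theta)^2h(s)^2\,\frac{2m\ell}{n}+2\psi(s)\le(1+\theta)\frac{2m\ell}{n}.$$
Since $m\ell/n\le\kappa$, this contradicts (7).

*Case 2: $m\ell<Kk$.* Here a bound that is uniform over $V$ is too costly. We show instead that the residual is close to a short curve determined by $(y,A_S)$.

As $k=o(n)$, Lemma 2(a) and a union bound give $\delta=o(1)$ such that, w.h.p. and for all $m$ in this case,
$$\|B_T^tB_T-I\|\le\delta\qquad\text{whenever }|T\setminus S|\le3m.\tag{8}$$

Since $\tau>1$, we have $h(1)>1$. By Lemma 1, $|z_i|\le a$ off the support of $x$. On the support, $|z_i|\ge ah(1)$ and
$$x_i=\operatorname{sign}(z_i)\min\{|z_i|,\ \xi(|z_i|-\lambda)/(\xi-1)\}.$$
Let $\mathcal T_\lambda$ be the odd continuous function that vanishes on $[0,a]$, is given by this formula on $[ah(1),\infty)$, and is linear in between. Then $x=\mathcal T_\lambda(z)$.

We have $\mathcal T_\lambda(t)=\lambda\mathcal T_1(t/\lambda)$, and $\mathcal T_1$ is Lipschitz and equals the identity for large arguments. Consequently $\mathcal T_\lambda$ is $C$-Lipschitz, and $|\partial_\lambda\mathcal T_\lambda(t)|\le C\min\{1,|t|/\lambda\}$ almost everywhere.

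For any two vectors,
$$z(x)-z(x')=(I-B^tB)(x-x').\tag{9}$$
By Lemma 3, the map $x_S\mapsto\mathcal T_\lambda(z(x)_S)$ is therefore a $1/2$-contraction on vectors supported in $S$. Denote its unique invariant vector by $x^\lambda$. It depends only on $(y,A_S)$, and $\|z(x^\lambda)_S\|\le C$. Thus $x^\lambda=0$ for $\lambda\ge C$, and
$$\|x^\lambda-x^{\lambda'}\|\le C\min\{\sqrt k,1/\lambda\}(\lambda'-\lambda)\qquad(0<\lambda<\lambda').$$

Since $\|r(x^\lambda)\|\ge\|\bar r\|\ge1/2$, the normalized residuals $r(x^\lambda)/\|r(x^\lambda)\|$ trace a curve of length at most $C\log(2k)$. By Dudley's inequality [12], its closure has width $O(\sqrt{\log\log p})$. This is $o(\sqrt{m\ell})$, because $m\ell\ge\log p$. Apply Lemma 2(b) with $j=m,2m$ and with $t$ an arbitrarily small fixed multiple of $\sqrt{m\ell}$. By (6) and a union bound over $m$,
$$\frac{N_{2m}(d(x^\lambda)_{\bar S})}{N_m(d(x^\lambda)_{\bar S})}\longrightarrow\sqrt2\tag{10}$$
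in probability, uniformly in $\lambda$ and $m$.

We now compare $x$ with $x^\lambda$. By (8) and (9), $\|x_S-x^\lambda_S\|\le C\delta\|x-x^\lambda\|$. Hence $\|x-x^\lambda\|\le2\|x_F\|\le2\|z_F\|$, and
$$N_{2m}\big(z_{\bar S}-d(x^\lambda)_{\bar S}\big)\le2\delta\|z_F\|.$$
The gap between $a$ and $ah(1)$ gives $N_m(z_{\bar S})=\|z_F\|$ and
$$N_{2m}(z_{\bar S})^2\le\|z_F\|^2+ma^2\le(1+h(1)^{-2})\|z_F\|^2.$$
The ratio in (10) is therefore at most $(\sqrt{1+h(1)^{-2}}+2\delta)/(1-2\delta)$. Its limit is smaller than $\sqrt2$, a contradiction. □

**Remark 1.** Theorem 1 puts no condition on $\lambda$ or $x^*_{\min}$, and it does not require $n\gtrsim k\log p$. It does not assert that a fixed point contains all of $S$.

**Remark 2.** The bound on $m$ was used only through $m=o(n)$, $\ell\to\infty$ and $m\ell\le\kappa n$. When $n=o(p)$, the theorem therefore holds with $\log(p/n)$ in place of $\log p$. In particular, the next theorem must require $p$ to be a large power of $n$ when $\kappa$ is close to $\kappa_*>0$.

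### 3.2. Sharpness of the Constant

**Theorem 2.** *Let Assumption 1 hold, with $\eta\ne1/2$, and let $\kappa>\kappa_*(w,\xi)$. There are constants $C_0,c_0>0$ such that the following holds if $p\ge n^{C_0}$ and $x^*_{\min}\ge C_0\sqrt{\log p/n}$. W.h.p., at some level there is a fixed point $x$ whose support consists of $S$ and exactly $\lfloor\kappa n/\log p\rfloor$ false indices, and $\|x_{\bar S}\|\ge c_0$.*

We plant a fixed point by changing the law of $m$ columns, and then undo the change by a truncated second moment argument. The latter technique is used for sparse regression in [13].

**Proof.** Let $m=\lfloor\kappa n/\log p\rfloor$, which tends to infinity.

*Step 1: parameters.* By (4), there are $s>0$, $\kappa'>\kappa$ and $\chi>\chi_0$, with $\chi\ne(1-w)\xi$, such that $\kappa'(D(\chi)+s\chi)^2+\psi(s)<\kappa$. Put $X=\sqrt{2\kappa'}\,\chi$ and $Y=\sqrt{2\kappa'}\,D(\chi)$.

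Replace $s$ by the minimizer of $(Y+sX)^2+2\psi(s)$, and set $H=Y+sX$. The optimality condition is $sXH=1-s$, so $s<1$ and $sX<1$. With $q=\sqrt{1-s^2X^2}$ and $\gamma=qH$, substitution gives
$$q\gamma-s^2X=Y,\qquad q+\gamma X=q/s,\qquad \gamma^2+\psi(s^2)=H^2+2\psi(s)<2\kappa.\tag{11}$$
Finally, set $\mathbf e=\bar r/\|\bar r\|$ and $\sigma=s\|\bar r\|/q$.

*Step 2: a planted fixed point.* For $F\subseteq\bar S$ of size $m$, let $u=\mathbf 1_F/\sqrt m$ and $\Pi=I-uu^t$. Define a law $\mathbb Q_F$ by taking
$$A_Fu\sim\mathcal N\big(\sqrt n\,\gamma\mathbf e,\ I-(1-s^2)P_{V^\perp}\big).$$
The matrix $A_F\Pi$ and the other columns keep their laws and remain independent of $A_Fu$. All estimates in this step hold w.h.p. under $\mathbb Q_F$.

Let $\tilde B$ be the projection of $B_F$ onto the orthogonal complement of the range of $B_S$. Given $x_F$, set
$$x_S=\bar x_S-(B_S^tB_S)^{-1}B_S^tB_Fx_F,$$
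and let all other entries vanish. Then $d_S=0$, $r=\bar r-\tilde Bx_F$ and $d_F=\tilde B^tr$.

We have $\tilde Bu=\gamma\mathbf e+s\mathbf f+o(1)$ for a unit vector $\mathbf f\in V^\perp$. Independence and Lemma 2(a) give
$$\|\Pi\tilde B^t\tilde B\Pi-\Pi\|=o(1),\qquad \|\Pi\tilde B^t\bar r\|+\|\Pi\tilde B^t\tilde Bu\|\le C\sqrt{m/n}.\tag{12}$$
By (11) and (12), any choice $x_F=\sigma Xu+o(1)$ yields
$$r=\sigma(q\mathbf e-sX\mathbf f)+o(1),\qquad \|r\|=\sigma+o(1),\qquad d_F=\sigma Yu+o(1).$$
We choose $x_F$ and $\lambda$ as follows.

- If $\chi>(1-w)\xi$, then $Y=0$. Solve $d_F=0$ and set $\lambda=(1-w)\sigma\sqrt{2\kappa'/m}$. The inverse of $\tilde B^t\tilde B$ is bounded, so $x_F=\sigma Xu+o(1)$.
- If $\chi<(1-w)\xi$, impose $u^tx_F=\sigma X$ and solve $\Pi(d_F+x_F/\xi)=0$. This is possible by (12), since $\xi>1$. Define $\lambda$ by $d_F+x_F/\xi=\lambda\mathbf 1_F$.

In both cases (12) gives $\|\Pi x_F\|\le C\sqrt{m/n}$, and $a=(1+o(1))\sigma\sqrt{2\kappa'/m}$. We check the conditions of Lemma 1.

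On $F$, the law of $\Pi x_F$ is invariant under rotations that fix $u$. Hence $\|\Pi x_F\|_\infty\le C\sqrt{\log n/n}\le Ca/\sqrt{C_0}$. For large $C_0$, each $x_i/a$ therefore exceeds $\chi_0$ and lies on the same side of $(1-w)\xi$ as $\chi$. This gives (b).

On $S$, the matrix $B_S^tB_F$ has its original law and is independent of $x_F$. Thus $\|x_S-\bar x_S\|_\infty\le C\sqrt{\log p/n}$. By Lemma 3, $|x_i|>\max\{a\chi_0,\lambda\xi\}$ when $C_0$ is large. This also gives (b).

Outside $S\cup F$, the columns are independent of $r$. Hence $\max_j|d_j|\le\|r\|\sqrt{2\log p/n}<a$, because $\kappa'>\kappa$. This gives (a). So $x$ is a fixed point, and $\|x_F\|\ge c_0$.

*Step 3: return to the original law.* Let $L_F=d\mathbb Q_F/d\mathbb P$. For $T\subseteq F$, put $L_T=\mathbb E[L_F\mid A_T]$, $\phi=|T|/m$ and $\nu=1-s^2$. For nonempty $T$, the vector $A_T\mathbf 1_T/\sqrt{|T|}$ has law $\mathcal N(\sqrt{n\phi}\,\gamma\mathbf e,\ I-\phi\nu P_{V^\perp})$ under $\mathbb Q_F$. The contrasts between the columns in $T$ keep their law and are independent of it. So $L_T$ is the same for every $m$-set containing $T$, and under $\mathbb Q_F$,
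$$\log L_T\overset{d}=\frac{n\phi\gamma^2}{2}+\frac{n_1}{2}\psi(1-\phi\nu)+\sqrt{n\phi}\,\gamma G+\frac{\phi\nu}{2}(n_1-\chi^2_{n_1}),$$
where $G$ is an independent standard normal variable.

By convexity, $\psi(1-\phi\nu)\le\phi\psi(s^2)$. By (11), the deterministic part is then at most $(1-2\theta)|T|\log p$ for a fixed $\theta>0$. The random part has a sub-Gaussian upper tail with variance proxy $Cn\phi\le C|T|\log p$. Consequently, for some $c_1>0$,
$$\mathbb Q_F\big(L_T>p^{(1-\theta)|T|}\text{ for some }T\subseteq F\big)\le(1+p^{-c_1})^m-1,$$
which tends to zero when $C_0$ is large.

Let $\Omega_F$ be the event that $L_T\le p^{(1-\theta)|T|}$ for all $T\subseteq F$ and that some fixed point has support $S\cup F$ and $\|x_F\|\ge c_0$. Let $Z$ be the average of $L_F\mathbf 1_{\Omega_F}$ over all $F$. Then $\mathbb EZ=\mathbb Q_F(\Omega_F)\to1$. For $T=F\cap F'$,
$$\mathbb E[L_F\mathbf 1_{\Omega_F}L_{F'}\mathbf 1_{\Omega_{F'}}]\le\mathbb E\big[L_FL_T\mathbf 1\{L_T\le p^{(1-\theta)|T|}\}\big]\le p^{(1-\theta)|T|}.$$
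Two uniform $m$-sets share $j$ elements with probability at most $(m^2/(p-k))^j$. Hence, for $C_0>2/\theta$,
$$\mathbb EZ^2\le\sum_{j\ge0}(2m^2p^{-\theta})^j\to1.$$
It follows that $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$. □

The path in [2,6] is stopped when the support size exceeds $n/\log p$. Call a vector *admissible* if it has at most $n/\log p$ nonzero entries. Define
$$\tau_0=\max_{0<s\le1}\frac{\sqrt{(1-\psi(s))_+}}{s},\qquad w_0=\frac1{1+\tau_0},\qquad w_\infty=1-\max_{0<s\le1}\frac{\sqrt{(1-\psi(s))_+}}{1+s}.$$

**Corollary 1.** *The equation $\min_{s>0}\{h(s)^2+\psi(s)\}=1$ has a unique solution $w=w_*(\xi)$, which lies in $[w_0,w_\infty]$. It equals $w_0$ for $\xi\le1/w_0$ and tends to $w_\infty$ as $\xi\to\infty$. Under Assumption 1:*

*(a) If $w<w_*(\xi)$, then w.h.p. no admissible fixed point at any level has a false index.*

*(b) If $w>w_*(\xi)$, $\eta\ne1/2$, $p\ge n^{C_0}$ and $x^*_{\min}\ge C_0\sqrt{\log p/n}$ for a sufficiently large $C_0$, then w.h.p. some admissible fixed point has $\|x_{\bar S}\|\ge c_0>0$.*

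**Proof.** We have $h(s)=(1-w)\inf_{t>t_0}\{(1-t/\xi)_++st\}$ with $t_0=\chi_0/(1-w)$. By (3), $t_0$ decreases continuously in $w$. So the minimum in the statement is continuous and strictly decreasing in $w$.

Only $s\le1/\tau$ can give a value at most $1$. On this range, concavity and $\chi_0\ge1-w$ give $\tau s\le h(s)\le(1-w)(1+s)$. The first bound is an equality when $w\xi\le1$. The second is the locally uniform limit on $(0,\infty)$ as $\xi\to\infty$. This proves the claims about $w_*$.

By (4), $\kappa_*>1$ for $w<w_*$ and $\kappa_*<1$ for $w>w_*$. Theorem 1 with $\kappa=1$ gives (a). Theorem 2 with $\kappa_*<\kappa<1$ gives (b), since $k\le(x^*_{\min})^{-2}\le n/(C_0^2\log p)$. □

### 3.3. A Data-Driven Algorithm

Corollary 1 allows convergence itself to replace the vote.

**Algorithm 1** Last fixed point

1. Input $y,A,w,\xi,\beta,J$. Set $x=0$ and $\lambda=\lambda_0=\|A^ty\|_\infty/n$.
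2. Apply (2) $J$ times at level $\lambda$. Go to line 5 if a system is singular or the result is not admissible.
3. If the result is a fixed point at level $\lambda$, record it.
4. Replace $\lambda$ by $\beta\lambda$. Return to line 2 if $\lambda\ge n^{-1/2}$.
5. Output the last recorded vector.

**Theorem 3.** *Let Assumption 1 hold, with $\eta\ne1/2$, $w<w_*(\xi)$ and a fixed $\beta\in(1/\xi,1)$. There is $C_0$ such that, if $x^*_{\min}\ge C_0\sqrt{\log p/n}$ and $J\ge C_0\log n$, then Algorithm 1 outputs $\bar x$ w.h.p.*

The first part of the proof is a continuation argument in the manner of [3]. Corollary 1 handles the levels below the noise.

**Proof.** Put $\lambda_*=4\sqrt{\log p/n}$ and fix a small $\delta>0$. If $C_0$ is large, then $3k\le n/\log p$ and, w.h.p.,
$$\|\bar d\|_\infty\le\lambda_*/2,\qquad \min_{i\in S}|\bar x_i|\ge\lambda_*/\delta,\qquad \|B_T^tB_T-I\|\le\delta\quad(|T|\le4k).$$
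For an iterate $x$, let $\mathcal U$ be the active set that produced it, and put $\varrho=\|x-\bar x\|$. Let $\mathcal D=\{i:|z_i-\bar z_i|\ge\lambda/2\}$, where $\lambda$ is the level of the next step. Superscripts $-$ and $+$ refer to the previous and next iterates.

Set $M=2/(1-1/(\beta\xi))$. We claim that, for a constant $K\ge2$, all iterates produced at levels $\lambda\ge\lambda_*$ satisfy
$$\|d_{\mathcal U}\|_\infty\le M\lambda,\qquad |\mathcal U\setminus S|\le2k,\qquad |\mathcal D^-|\le k,\qquad \varrho\le K\sqrt k\,\lambda.\tag{13}$$
Initially $\mathcal U=\mathcal D^-=\emptyset$ and $\|\bar x\|\le2\sqrt k\lambda_0$. Suppose that (13) holds with $\lambda/\beta$ in place of $\lambda$. By (9), $N_k(z-\bar z)\le\delta\varrho$. For $\delta<\beta/(2K)$ this gives $|\mathcal D|<k$ and $\lambda\sqrt{|\mathcal D|}\le2\delta\varrho$. Each index has $x_i=0$ or $|d_i|\le M\lambda/\beta$, so:

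- $|v_i|\le2\lambda+M\lambda/(\beta\xi)=M\lambda$ for all $i$.
- $|z_i|\le C\lambda$ for $i\notin\mathcal U^+$.
- $\mathcal U^+\setminus S\subseteq\mathcal D\cup\mathcal D^-$. Indeed, an index in $\mathcal U^+$ with $x_id_i=0$ has $|z_i|>\lambda$, and $x_id_i\ne0$ requires $v_i\ne0$ in the previous step.

The system (2) is thus nonsingular, and it yields
$$\varrho^+\le2\|\bar x_{S\setminus\mathcal U^+}\|+2\|(v-\bar d)_{\mathcal U^+}\|\le C\sqrt k\,\lambda+2\delta\varrho.\tag{14}$$
Choosing $K$ large and then $\delta$ small proves (13).

Since $\lambda_0\ge\|\bar x\|/(2\sqrt k)\ge\lambda_*$, the run reaches a level in $[\lambda_*,\lambda_*/\beta)$. At this level, each $i\in S\setminus\mathcal D$ belongs to $\mathcal U^+$ and has $v_i=0$. Each $i\in S\setminus\mathcal U^+$ has $|\bar x_i|\le2|z_i-\bar z_i|$. The first inequality in (14) now gives
$$\varrho^+\le C\delta(\varrho+\varrho^-)\le\tfrac12\max\{\varrho,\varrho^-\}.$$
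After $O(\log 2k)$ steps, $\mathcal D$ and $\mathcal D^-$ are empty, and (14) gives $x^+=\bar x$. By Lemma 1 this vector is a fixed point, so it is recorded.

By Corollary 1(a), any vector recorded at a lower level $\lambda$ is supported in $S$. It therefore equals the vector $x^\lambda$ from the proof of Theorem 1. Since $\bar z_S=\bar x_S$ and $\mathcal T_\lambda$ is the identity on these entries, $x^\lambda=\bar x$. □

## 4. Values of the Constants

### 4.1. The Critical Weight

The maximum defining $\tau_0$ is attained at the root $s\approx0.2533$ of $s-2\log s=3$. The maximum defining $w_\infty$ is attained at the root $s\approx0.484$ of $s+1/s-2\log s=4$. Thus
$$\tau_0\approx2.413,\qquad w_0\approx0.293,\qquad 1/w_0\approx3.413,\qquad w_\infty\approx0.401.$$
The common choices $\xi=2.7$ and $\xi=3$ both have critical weight $w_0$. Table 1 evaluates (4).

**Table 1.** The constant $\kappa_*$ when $\xi\le1/w$.

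| $w$ | 0.1 | 0.2 | 0.25 | $w_0$ | 1/3 | 0.4 | $\ge0.5$ |
|---|---|---|---|---|---|---|---|
| $\kappa_*$ | 2.56 | 1.60 | 1.26 | 1 | 0.78 | 0.44 | 0 |

### 4.2. The Unweighted MCP Model

Call a stationary point of MCP-regularized least squares *unbiased* if all its nonzero entries satisfy $|x_i|\ge\lambda\xi$. It then has $d_i=0$ on its support and $|d_i|\le\lambda$ elsewhere. The oracle property [4,7] gives conditions under which $\bar x$ is such a point. The following result is a converse.

**Corollary 2.** *Let Assumption 1 hold. If $\xi>\tau_0$, then w.h.p. every admissible unbiased stationary point, for every $\lambda>0$, is supported in $S$. If $1<\xi<\tau_0$, this conclusion fails w.h.p. under the conditions on $\eta$, $p$ and $x^*_{\min}$ in Corollary 1(b).*

**Proof.** Choose $\tau$ strictly between $\xi$ and $\tau_0$. Consider (2) with weight $w=1/(1+\tau)$ and concavity parameter $1/w$. By Lemma 1, its fixed points are the least-squares fits with $|x_i|>\tau a$ on the support and $|d_i|\le a$ elsewhere.

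If $\xi>\tau>\tau_0$, each unbiased stationary point is such a fixed point with $a=\lambda$, and Corollary 1(a) applies. If $\xi<\tau<\tau_0$, each such fixed point is an unbiased stationary point, and Corollary 1(b) applies. □

## 5. Conclusions

For standard Gaussian measurements under Assumption 1, the weight has two critical values. Below $1/2$, a fixed point cannot contain a small positive number of false indices. Below $w_*(\xi)$, the cap $n/\log p$ excludes them altogether. Both values are sharp for strong signals when $p$ exceeds a large power of $n$.

Three questions are not settled here. We have not treated correlated columns. We have not shown that the improved bound in Remark 2 is attained when $p$ is a small power of $n$. Theorem 2 proves that spurious fixed points exist, but not that the continuation path reaches them.
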